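\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{A Short Proof of the Zero-Error Feedback Capacity Formula for Finite-State Additive Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saberi, Farokhi and Nair proved that a $q$-ary finite-state additive noise channel, with the state unknown at both ends, has zero-error feedback capacity $C_{0f}$ equal to either zero or $\log q-h(Z)$, and zero-error capacity $C_0\geq\log q-2h(Z)$. Here $h(Z)$ is the topological entropy of the noise. In this paper, their theorem is derived from a packing bound and one elementary lemma on list codes. List size one gives the bound on $C_0$, and list size equal to the blocklength achieves $C_{0f}$. The proof needs no Perron--Frobenius estimate and no auxiliary code of rate close to capacity. We also give a binary channel with $C_0=0<C_{0f}$, which disproves the feedback half of a separate criterion for vanishing capacity stated in their preprint.
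\end{abstract}

\section{Introduction}

Zero-error information theory began with Shannon \cite{shannon}, who determined the zero-error feedback capacity $C_{0f}$ of every discrete memoryless channel. For finite-state channels whose state is known at both ends, Zhao and Permuter \cite{zhao} expressed $C_{0f}$ through a dynamic program. For $q$-ary channels with stationary ergodic additive noise of entropy rate $\mathcal{H}(Z)$, Alajaji \cite{alajaji} showed that feedback leaves the ordinary capacity unchanged:
\begin{align*}
C=C_f=\log q-\mathcal{H}(Z).
\end{align*}
Saberi, Farokhi and Nair \cite{sfn} found a zero-error counterpart of this formula for noise generated by a finite-state machine whose state is not observed. They also bounded the capacity $C_0$ without feedback from below. Their articles \cite{sfnest,sfnstab} connect these channels with estimation and stabilization.\footnote{All theorem numbers and comparisons in this paper refer to the preprint \cite{sfn}. We have not examined the proofs in \cite{sfnstab}.}

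The proof in \cite{sfn} starts from a two-sided Perron--Frobenius estimate of the number of noise sequences. Its feedback scheme sends uncoded data and then describes the noise with a second code, whose rate is within $\delta$ of the unknown $C_{0f}$. This gives an implicit inequality for $C_{0f}$, which is solved in a double limit. The bound on $C_0$ takes another counting lemma and an unrelated greedy construction.

In this paper, a single expectation replaces these steps. It yields codes of rate about $\log q-(1+1/L)h(Z)$ for which every output leaves at most $L$ candidate codewords. The case $L=1$ is the bound on $C_0$. For large $L$, feedback reveals the list to the encoder, which then names the correct entry using any zero-error code for one bit, however slow. The converse is the packing argument of \cite{sfn}, arranged to hold at every blocklength.

The tools are classical. The closest earlier work is that of Elias \cite{elias88}, who showed for memoryless channels that the zero-error list capacity tends to Shannon's feedback expression as the list size grows. Our lemma is the standard random coding bound for list codes, familiar for Hamming errors \cite{elias91}, applied to the set of noise words and proved by the deletion method \cite[Ch.~3]{alon}. Resolving a short list at the end of a feedback transmission goes back to Shannon \cite{shannon} and Ahlswede \cite{ahlswede}. Our contribution is the observation that this one bound gives both achievability statements of \cite{sfn}, together with the counterexample in Example~\ref{ex:rll}.

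Section~\ref{sec:model} states the model and the theorem. Sections~\ref{sec:fb} and~\ref{sec:nofb} prove it, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

We write $\mathcal{X}=\{0,\dots,q-1\}$ and $x_{1:n}=(x_1,\dots,x_n)$, dropping the subscript when the length is clear. The symbols $\oplus$ and $\ominus$ denote coordinatewise addition and subtraction modulo $q$, and they act on sets elementwise. Logarithms are binary.

\section{Channel Model and Main Result}\label{sec:model}

Zero-error coding depends only on which noise sequences are possible, so we state the model of \cite{sfn} without its transition probabilities.

\begin{defi}[Finite-state additive noise channel]\label{def:ch}
Let $\mathscr{G}=(\mathcal{S},\mathcal{E})$ be a finite, strongly connected directed graph with at least one edge. Each edge has a label in $\mathcal{X}$, and edges leaving the same state have distinct labels. Let $\mathcal{Z}_n$ be the set of label sequences of walks with $n$ edges, starting at any state, and put $N_n=|\mathcal{Z}_n|\geq1$. In $n$ uses, the channel produces
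\[
y_i=x_i\oplus z_i,\qquad i=1,\dots,n,
\]
where the \emph{noise word} $z_{1:n}$ can be any element of $\mathcal{Z}_n$, whatever the input.
\end{defi}

\begin{defi}[Zero-error capacities]
A feedback code of length $n$ with message set $\mathcal{M}$ sends $x_i=f_{m,i}(y_{1:i-1})$ at time $i$ when the message is $m$. It is \emph{zero-error} if no output $y_{1:n}$ can arise from two different messages. The supremum of $\frac1n\log|\mathcal{M}|$ over all lengths and all zero-error feedback codes is $C_{0f}$. The same supremum over codes whose inputs depend only on $m$ is $C_0$.
\end{defi}

Let $W_n$ be the number of walks with $n$ edges. As in \cite{sfn}, the topological entropy is their growth rate, $h(Z)=\lim_n\frac1n\log W_n$. The limit exists because $W_{k+n}\leq W_kW_n$. We need only two facts about the noise.
\begin{itemize}
\item[(F1)] Any $k$ consecutive symbols of a noise word form a word of $\mathcal{Z}_k$, because a segment of a walk is a walk.
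\item[(F2)] $\frac1n\log N_n\to h(Z)$. Indeed, a walk is determined by its first state and its labels, so $N_n\leq W_n\leq|\mathcal{S}|N_n$.
\end{itemize}

\begin{thm}[{\cite[Thm.~2]{sfn}}]\label{thm:main}
For every channel as in Definition~\ref{def:ch}, with no state information at the encoder or decoder, either $C_{0f}=0$ or
\begin{align}
C_{0f}=\log q-h(Z).\label{eq:fb}
\end{align}
In both cases,
\begin{align}
C_0\geq\log q-2h(Z).\label{eq:nofb}
\end{align}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item The graph plays no further part in the proof. The theorem therefore holds for any nonempty noise sets $\mathcal{Z}_n\subseteq\mathcal{X}^n$ satisfying (F1), with $h(Z)$ defined as the limit in (F2).

\item A separate statement, \cite[Thm.~1]{sfn}, asserts that each of $C_0$ and $C_{0f}$ vanishes exactly when every word labels a walk on the ``coupled graph'' of $\mathscr{G}$. In our notation, this condition is
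\begin{align}
\mathcal{Z}_n\ominus\mathcal{Z}_n=\mathcal{X}^n\quad\text{for all }n.\label{eq:diff}
\end{align}
For $C_0$ the assertion is correct, since two input words can give a common output exactly when their difference lies in $\mathcal{Z}_n\ominus\mathcal{Z}_n$. However, \eqref{eq:diff} does not imply $C_{0f}=0$, as Example~\ref{ex:rll} shows. Theorem~\ref{thm:main} is unaffected.
\end{itemize}

\section{Proof of the Feedback Capacity Formula}\label{sec:fb}

For a codebook $\mathcal{C}\subseteq\mathcal{X}^n$, the \emph{list} of an output $y\in\mathcal{X}^n$ is $\mathcal{C}\cap(y\ominus\mathcal{Z}_n)$, the set of codewords that can produce $y$.

\begin{lem}\label{lem:list}
For all integers $n,L\geq1$, there is a codebook $\mathcal{C}\subseteq\mathcal{X}^n$ whose lists all have at most $L$ elements, and for which
\[
|\mathcal{C}|\geq\tfrac12\,q^nN_n^{-1-1/L}.
\]
\end{lem}

\begin{proof}
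Let $p=N_n^{-1-1/L}$, so that $0<p\leq1$ and $(N_np)^{L+1}=p$. Select each word of $\mathcal{X}^n$ independently with probability $p$. A \emph{clash} is a word $y\in\mathcal{X}^n$ together with a set of $L+1$ selected words in $y\ominus\mathcal{Z}_n$. The expected number of selected words is $q^np$, and the expected number of clashes is
\[
q^n\binom{N_n}{L+1}p^{L+1}\leq\tfrac12\,q^n(N_np)^{L+1}=\tfrac12\,q^np.
\]
Hence some selection has at least $\frac12q^np$ more words than clashes. Delete one selected word from each of its clashes, and let $\mathcal{C}$ be what remains.
\end{proof}

\subsection{Converse}

In a zero-error feedback code of length $n$, the output determines the message $m$. It then also determines the noise, by $z_i=y_i\ominus f_{m,i}(y_{1:i-1})$. So the map $(m,z)\mapsto y$ is injective, and $|\mathcal{M}|N_n\leq q^n$.

By (F1), $N_{kn}\leq N_n^k$. Letting $k\to\infty$ in (F2) gives $h(Z)\leq\frac1n\log N_n$. Thus every such code satisfies
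\[
\tfrac1n\log|\mathcal{M}|\leq\log q-\tfrac1n\log N_n\leq\log q-h(Z).
\]

\subsection{Achievability}

Suppose $C_{0f}>0$. Then there is a zero-error feedback code with two messages, of some fixed length $\ell$. By (F1), it delivers one bit in any $\ell$ consecutive channel uses.

Take $\mathcal{C}$ from Lemma~\ref{lem:list} with $L=n$, and send the message as a word of $\mathcal{C}$. Through the feedback link, both ends now know the output $y_{1:n}$ and hence its list. This list has at most $n$ entries and contains the transmitted word. Send the position of that word in the lexicographically ordered list, using the one-bit code $\lceil\log n\rceil$ times. The decoder always recovers the message, so
\[
C_{0f}\geq\frac{\log|\mathcal{C}|}{n+\ell\lceil\log n\rceil}
\geq\frac{n\log q-(1+\frac1n)\log N_n-1}{n+\ell\lceil\log n\rceil}.
\]
By (F2), the right side tends to $\log q-h(Z)$. Together with the converse, this proves \eqref{eq:fb}.\hfill$\square$

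\section{Proof of the Lower Bound Without Feedback}\label{sec:nofb}

Take $\mathcal{C}$ from Lemma~\ref{lem:list} with $L=1$. The output determines the codeword, so
\[
C_0\geq\frac{\log|\mathcal{C}|}{n}\geq\frac{n\log q-2\log N_n-1}{n}.
\]
By (F2), the right side tends to $\log q-2h(Z)$. This proves \eqref{eq:nofb} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Examples}\label{sec:ex}

To apply \eqref{eq:fb}, it suffices to count noise words and exhibit a code for one bit. The first example recovers values found in \cite{sfn}. The second shows that the one-bit code may itself need feedback.

\begin{ex}[Isolated errors]
Let $q\geq3$, and let the noise words be the $0$--$1$ words that do not contain $11$. Then $N_n=N_{n-1}+N_{n-2}$ for $n\geq3$, so $h(Z)=\log\frac{1+\sqrt5}{2}$. The inputs $00$ and $11$ have no common output, because $z\ominus z'=11$ would force $z=11$. Therefore
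\[
C_{0f}=\log q-\log\tfrac{1+\sqrt5}{2}.
\]
The Gilbert--Elliott channel of \cite[Example~3]{sfn} has these same noise words, with $q=5$.
\end{ex}

\begin{ex}[A channel with $C_0=0<C_{0f}$]\label{ex:rll}
Let $q=2$ and $\mathcal{S}=\{0,\dots,5\}$. Take an edge $s\to s+1$ labeled $0$ for $0\leq s\leq4$, and an edge $s\to0$ labeled $1$ for $1\leq s\leq5$. This graph satisfies Definition~\ref{def:ch}. Its noise words are exactly the binary words containing neither $11$ nor $000000$. (To generate such a word, start at the state equal to its first symbol.)

\emph{With feedback}, seven uses carry one bit. The encoder sends zeros until the first output $1$ appears, which happens within six uses. The next use is noiseless, so it sends the bit there and fills any remaining uses with zeros. The decoder reads the symbol after the first $1$. Hence $C_{0f}\geq1/7$, and Theorem~\ref{thm:main} gives $C_{0f}=1-h(Z)$.

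\emph{Without feedback}, we verify \eqref{eq:diff}. Given $d\in\{0,1\}^n$, color its $1$s alternately red and blue from left to right. Then, as long as the word contains $000$, change the middle symbol of such a triple to a \emph{new} $1$ carrying both colors. Let $z$ and $z'$ be the indicator words of the red and the blue positions. Then $z\ominus z'=d$, and it remains to check that both are noise words.
\begin{itemize}
\item A new $1$ has zeros on both sides. These stay zero, since a neighbor of a $1$ is never the middle of $000$. Two adjacent $1$s are therefore successive $1$s of $d$, and they share no color. So neither $z$ nor $z'$ contains $11$.
\item No $000$ remains, so any six consecutive positions contain at least two $1$s. Choose two of them with only zeros between. Either one of the two is new, or they are successive $1$s of $d$. In both cases both colors occur. So neither $z$ nor $z'$ contains $000000$.
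\end{itemize}
Thus \eqref{eq:diff} holds and $C_0=0$, although $C_{0f}>0$.
\end{ex}

The gap in the proof of \cite[Thm.~1]{sfn} concerns the order of the choices. Condition \eqref{eq:diff} lets the two noise words depend on the whole input difference $d$. A feedback encoder chooses each symbol of that difference after the earlier noise has been fixed.

\section{Conclusion}\label{sec:con}

The rates $\log q-2h(Z)$ and $\log q-h(Z)$ in the theorem of Saberi, Farokhi and Nair are the two extremes of the list coding rate $\log q-(1+1/L)h(Z)$. When $C_{0f}>0$, the larger rate is approached by an ordinary block code of length $n$ followed by $O(\log n)$ adaptive channel uses.

The codebooks here come from an existence argument. Finding explicit ones with efficient list decoders is a natural next step.

\end{document}
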